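\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xref}{x^{\mathrm{ref}}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Yg}{\mathcal{Y}_\gamma}
\newcommand{\Soc}{\mathsf{S}}
\newcommand{\Lead}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf
Minimax-Optimal Functional Incentives for Control:\\
Stable Linear Systems with Private, Time-Varying Follower Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a leader loses by fixing an incentive function in advance instead of adapting it.
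The system is linear and Schur stable with a quadratic tracking cost, and it is actuated by a follower whose costs are private and may vary in time.
Performance is the fraction of the full-information cost reduction that can be guaranteed on all horizons.
In two settings we determine the best fraction exactly and show that a fixed incentive attains it.
The first concerns the social cost, convex follower costs, and a follower with any known discount factor, from myopic to fully patient.
Here a bilinear payment plus a quadratic term is optimal among all mechanisms, including nonlinear, randomized, and message-based ones.
The second concerns the leader's own cost, payments included, and a myopic follower whose quadratic costs have a known positive definite lower bound.
Here a bilinear payment is optimal among all adaptive per-unit pricing policies, in the worst case over reference schedules.
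Both incentives use the state, the reference, and a time-invariant linear filter of past inputs, and both solve convex programs.
For scalar systems, closed forms are given for the second setting and, when only convexity of the costs is known, for the first.
\end{abstract}

\section{Introduction}

A grid operator who needs voltage support often does not own the devices that provide it.
She publishes a payment rule, and the owners decide how to operate their equipment under that rule~\cite{swiss}.
The operator (the \emph{leader}) knows the physical system but knows little about the costs of an owner (the \emph{follower}).
These costs move with energy prices, maintenance, and other commitments.
The follower may also plan ahead and steer the state toward regions where he is paid more.

\subsection*{What Is Lost by Fixing the Incentive?}

Matt, Bolognani, and D\"orfler~\cite{mbd} call a payment rule \emph{functional} if its parameters are set once, and contrast it with \emph{adaptive} rules that the leader keeps revising.
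They analyze the payment $(x-\xref)^\top\Theta u$ for a linear system and a myopic follower with constant cost $u^\top Ru$.
For a scalar system with a steady-state offset, they find that the best long-run $\Theta$ does not involve $R$, provided it is stabilizing.
They also anticipate a gap to the social optimum, and they leave open both the treatment of strategic followers and the choice of the incentive function.

Underlying these questions is a comparison between the two paradigms.
An adaptive leader can probe the follower, estimate his costs, offer menus, and react to every outage.
One might therefore expect her to do strictly better than a leader who is bound to a formula.

We show that, for stable systems and costs that may vary in time, her worst-case guarantee is no better in either of the two settings studied here.
The reason is a symmetry.
Under any mechanism, the linearized response of a follower with discount factor $\gamma$ to a change in his marginal cost $j$ steps ahead is $\gamma^j$ times the transpose of the response in the opposite direction of time.
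The socially optimal response satisfies the same relation with $\gamma=1$.
The distance between these two kinds of response is a loss that no mechanism avoids.
Inverting the closest admissible response produces a fixed incentive that incurs no further loss, for all convex costs at once.

\subsection*{Other Related Work}

\paragraph{Incentive design and learning}
Classical incentive Stackelberg theory constructs payments that induce a target action from a follower whose cost is known~\cite{ho}.
Adaptive designs learn an unknown but constant cost parameter~\cite{ratliff,vasileiou}.
Zhang et al.~\cite{zhang} obtain sublinear social regret in repeated linear-quadratic games, and G\"u\c{c}l\"u et al.~\cite{guclu} find the minimax regret rate against a follower with a manipulation budget.
Our converse results do not conflict with these, because a cost that may change at any stage cannot be learned.
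To our knowledge, exact guarantees for the present problem were not previously available, even for a myopic follower.

\paragraph{Mechanism design and online pricing}
For $\gamma=1$ our incentive reduces to the Groves principle of paying an agent his effect on others~\cite{groves}.
The link between incentive compatibility and cyclic monotonicity is due to Rochet~\cite{rochet}.
Impatient agents have been studied in repeated sales~\cite{amin} and in congestion models~\cite{li}.
Bergemann et al.~\cite{bhm} find optimal prior-free ratios for static procurement.
Posted prices for online allocation with production costs were studied by Blum et al.~\cite{blum} and shown to be optimal by Huang and Kim~\cite{huang}.
We use the same primal-dual splitting into follower profit and a remainder, but our decisions are coupled through system dynamics and our follower may anticipate future prices.

\paragraph{Competitive control}
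Regret-optimal and competitive controllers~\cite{sabag1,goel,sabag2} choose the input directly, under a known cost and unknown disturbances.
From Sabag et al.~\cite{sabag1,sabag2} we borrow the reduction to a Nehari problem and the use of an instance with a quiet past to rule out nonlinear policies.
Averaging over time shifts is likewise a known device in robust control~\cite{shamma}.
Here the cost function itself is unknown, and every input must be a best response.

\subsection*{Contributions}

For Schur stable linear systems with quadratic tracking cost and a full-column-rank input matrix, we prove the following.
\begin{itemize}
\item \textbf{Social cost with a strategic follower} (Section~\ref{sec:social}).
For convex time-varying costs and a known $\gamma\in[0,1]$:
\begin{enumerate}
\item A fixed incentive attains the best guarantee that any mechanism can offer on long horizons (Theorem~\ref{thm:social}).
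\item This guarantee can be computed by semidefinite programming, exactly for $\gamma=0$ and to any accuracy otherwise. Its leading behavior as $\gamma\to1$ is explicit.
\item For a scalar system with pole $A$ and no cost information beyond convexity, the guarantee is $1-A^2(1-\gamma)^2/(1-\gamma A^2)^2$. One memoryless incentive attains it for all $\gamma$.
\end{enumerate}
\item \textbf{Leader cost with a myopic follower} (Section~\ref{sec:leader}).
For costs $u^\top R_ku$ with $R_k\succeq\Rl\succ0$:
\begin{enumerate}\setcounter{enumi}{3}
\item A fixed bilinear incentive with a finite-order filter attains the best guarantee of any adaptive per-unit pricing policy, in the worst case over horizons and references (Theorem~\ref{thm:leader}).
\item For scalar systems, this incentive and its guarantee have closed forms.
\end{enumerate}
\end{itemize}

\section{Problem Setup}
\label{sec:setup}

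The state $x_k\in\R^n$ and the follower's input $u_k\in\R^m$ obey
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k .
\end{equation}
The contract covers stages $0,\dots,N-1$, and $u_k=0$ at all other stages.
The leader's stage cost is $|x_k-\xref_k|_Q^2$, where $|x|_Q^2=x^\top Qx$.

\begin{assumption}[System]
\label{ass:system}
$A$ is Schur stable, $B$ has full column rank, and $Q\succ0$.
The reference $(\xref_k)$ is bounded and known in advance.
With $\mathcal F_k=\sigma(x_0,w_0,\dots,w_{k-1})$, we have $\E[w_k\mid\mathcal F_k]=0$, $\sup_k\E|w_k|^2<\infty$, and $\E|x_0|^2<\infty$.
\end{assumption}

An input is \emph{adapted} if each $u_k$ is $\mathcal F_k$-measurable and square integrable.
At stage $k$ the follower incurs a cost $c_k(u_k)$ and receives a payment $p_k$.

\begin{assumption}[Follower]
\label{ass:follower}
The costs $c_k:\R^m\to\R\cup\{+\infty\}$ form a deterministic sequence known only to the follower.
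They are normalized by $c_k(0)=0$, and $\tilde c_k(u):=c_k(u)-u^\top\Rl u$ is convex and lower semicontinuous.
The matrix $\Rl\succeq0$ and the discount factor $\gamma\in[0,1]$ are known to the leader.
If $\gamma>0$, the follower maximizes $\E\sum_k\gamma^k(p_k-c_k(u_k))$.
If $\gamma=0$, he is myopic and maximizes $p_k-c_k(u_k)$ at each stage.
\end{assumption}

Both assumptions are in force throughout.
They allow input constraints, outages, and private preferred operating points.
The choice $\Rl=0$ means that the leader knows only that the costs are convex.

A \emph{mechanism} is any set of rules, announced before stage $0$, under which the follower sends messages, chooses inputs, and is paid.
Payments may be nonlinear, history dependent, and random.
The rules may depend on all problem data except the private costs.
For $\gamma=0$ this means that the leader offers a payment function at each stage.
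In that case we even let her observe $c_0,\dots,c_{k-1}$ before stage $k$, and we require only that the follower's choices, including his messages and tie-breaking, do not depend on later costs.
All rules and responses are assumed measurable.

Let $x^0$ be the trajectory under $u=0$. The tracking benefit of an input is
\begin{equation}
b(u)=\E\sum_{k\ge0}\bigl(|x^0_k-\xref_k|_Q^2-|x_k-\xref_k|_Q^2\bigr).
\end{equation}
Unlike the objective in~\cite{mbd}, it includes the transient after stage $N$.
The reductions in social cost and in leader cost are
\begin{equation}
\Soc(u)=b(u)-\E\sum_kc_k(u_k),\qquad \Lead=b(u)-\E\sum_kp_k .
\end{equation}
Let $\Soc^\star\ge0$ be the supremum of $\Soc$ over adapted inputs.
This is the saving of a planner who knows all costs in advance and controls the system herself.
A mechanism \emph{guarantees} $\rho$ if, for every admissible cost sequence, the follower has a best response with finite expected payoff and $\Soc(u)\ge\rho\,\Soc^\star$.

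We regard inputs as elements of $\ell^2=\ell^2(\mathbb Z;\R^m)$, and write $\ell^2_+$ for the sequences that vanish at negative times.
A \emph{filter} is a bounded shift-invariant operator $(Xu)_k=\sum_jX_ju_{k-j}$.
We identify it with its symbol $X(z)=\sum_jX_jz^j$ on $|z|=1$, so that $z$ is the \emph{delay}.
It is causal if $X_j=0$ for $j<0$, and $X_{[N]}$ is its compression to stages $0,\dots,N-1$.
For a matrix $D\succeq0$, specified in each section, let
\begin{equation}
H=G^*QG+D,\qquad G(z)=z(I-zA)^{-1}B .
\end{equation}
By Assumption~\ref{ass:system}, $H(z)\succ0$ on the unit circle.
With $\bar P=Q+A^\top\bar PA$, its coefficients are $H_0=D+B^\top\bar PB$ and $H_j=H_{-j}^\top=B^\top\bar PA^jB$ for $j\ge1$.
We write $\|u\|_H^2=\ip{u}{Hu}$ and
\begin{align}
F(h,u)&=2\ip hu-\|u\|_H^2\nonumber\\
&=\|h\|_{H^{-1}}^2-\|u-H^{-1}h\|_H^2. \label{eq:F}
\end{align}

\begin{lemma}[Tracking Benefit]
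\label{lem:benefit}
Let $f_k=B^\top\sum_{i\ge0}(A^\top)^iQ\xref_{k+1+i}$, and let $g_k=f_k-B^\top\bar PAx_k^0$ for $0\le k<N$ and $g_k=0$ otherwise.
Then $b(u)=\E[F(g,u)+\ip u{Du}]$ for every adapted $u$.
\end{lemma}
\begin{proof}
With $y=x-x^0=Gu$,
\[
b(u)=\E\sum_k\bigl[2(\xref_k-x_k^0)^\top Qy_k-|y_k|_Q^2\bigr].
\]
The series converges absolutely, since $y_k$ decays geometrically after stage $N$.
Insert $y_k=\sum_{j<k}A^{k-1-j}Bu_j$, use $\E[x^0_k\mid\mathcal F_j]=A^{k-j}x^0_j$, and collect the coefficient of each $u_j$.
\end{proof}

Thus $2g_k$ is the marginal value of input when no other input is applied.
For a filter $M$, define the price signal
\begin{align}
\pi_k^M&=f_k-B^\top\bar PAx_k+\sum_{j=1}^{k}(H_j-M_j)u_{k-j}\label{eq:price}\\
&=g_k-\sum_{j\ge1}M_ju_{k-j}.\nonumber
\end{align}
It consists of a reference feedforward, a static state feedback, and a time-invariant correction for past inputs.
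Payments built on \eqref{eq:price} are functional incentives whose state includes that of the filter.
They involve no estimation and no parameter updates, and they do not depend on $N$.

We measure how well a filter $Y$ approximates the ideal response $H^{-1}$ by
\begin{equation}
\varepsilon(Y)=\|I-H^{1/2}YH^{1/2}\| .
\end{equation}
By \eqref{eq:F}, for $\rho\in(0,1]$ the bound $\varepsilon(Y)^2\le1-\rho$ is equivalent to
\begin{equation}
F(h,Yh)\ge\rho F(h,v)\quad\text{for all }h,v\in\ell^2. \label{eq:Yineq}
\end{equation}

\begin{lemma}[Inverting a Response]
\label{lem:invert}
If $\varepsilon(Y)^2\le1-\rho$ with $\rho>0$, then $M=Y^{-1}$ exists and is a norm limit of polynomials in $Y$. It satisfies
\begin{equation}
F(Mu,u)\ge\rho F(Mu,v)\quad\text{for all }u,v\in\ell^2. \label{eq:Mineq}
\end{equation}
\end{lemma}
\begin{proof}
Taking $v=H^{-1}h$ in \eqref{eq:Yineq} gives $\ip h{Yh}\ge c\|h\|^2$ for some $c>0$.
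Hence $\|I-tY\|<1$ for small $t>0$, and $M=t\sum_{i\ge0}(I-tY)^i$.
Now put $h=Mu$ in \eqref{eq:Yineq}.
\end{proof}

\section{The Social Cost with a Strategic Follower}
\label{sec:social}

In this section $D=\Rl$, so that
\begin{equation}
\Soc(u)=\E\Bigl[F(g,u)-\sum_k\tilde c_k(u_k)\Bigr]. \label{eq:S}
\end{equation}
With the convention $0^0=1$, define
\begin{gather}
\Yg=\{\text{filters }Y:\ Y_{-j}=\gamma^jY_j^\top\text{ for all }j\ge0\},\nonumber\\
\sigma_\gamma=\min_{Y\in\Yg}\varepsilon(Y),\qquad\rho_\gamma=1-\sigma_\gamma^2. \label{eq:value}
\end{gather}
This is a convex problem.
The minimum exists because $\Yg$ is closed, and the sublevel sets of $\varepsilon$ are compact, in the weak operator topology.
Taking $Y=tI$ with small $t>0$ shows that $\rho_\gamma>0$.

\subsection{The multi-dimensional case}

\begin{theorem}[Optimality among All Mechanisms]
\label{thm:social}
Let $Y$ attain \eqref{eq:value} and let $M=Y^{-1}$.

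(a) Under the fixed incentive
\begin{equation}
p_k=2u_k^\top\pi_k^M-u_k^\top(M_0-\Rl)u_k, \label{eq:incentive}
\end{equation}
the follower has an almost surely unique best response $u$, and $\Soc(u)\ge\rho_\gamma\Soc^\star$.
This holds for every horizon and all data satisfying Assumptions~\ref{ass:system} and~\ref{ass:follower}.

(b) Fix any deterministic $x_0$ and any bounded reference, and let $w=0$.
If $\rho>\rho_\gamma$, then for all sufficiently large $N$ no mechanism guarantees $\rho$.
\end{theorem}

\begin{proof}[Proof of (a)]
We first check that $M\in\Yg$.
For $\gamma>0$, the defining relation of $\Yg$ extends to all $j\in\mathbb Z$, and for $X,X'\in\Yg$,
\[
(XX')_{-j}=\sum_iX_{-i}X'_{i-j}=\gamma^j(X'X)_j^\top .
\]
So $\Yg$ contains all powers of $Y$.
The same holds for $\gamma=0$, where $\Yg$ consists of the causal filters with symmetric leading coefficient.
Lemma~\ref{lem:invert} gives $M\in\Yg$.
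Also, \eqref{eq:Mineq} with $v=0$ gives $\ip u{Mu}\ge\frac12\|u\|_H^2$.

Let $\gamma>0$ and $\Gamma=\operatorname{diag}(I,\gamma I,\dots,\gamma^{N-1}I)$.
Since $M\in\Yg$, the matrix $\Gamma M_{[N]}$ is symmetric, and the follower's objective equals
\[
\E\Bigl[\sum_k\gamma^k\bigl(2g_k^\top u_k-\tilde c_k(u_k)\bigr)-u^\top\Gamma M_{[N]}u\Bigr].
\]
The eigenvalues of $M_{[N]}$ have positive real parts.
The similar matrix $\Gamma^{1/2}M_{[N]}\Gamma^{-1/2}$ is symmetric and hence positive definite, so $\Gamma M_{[N]}\succ0$.
The objective is therefore proper, upper semicontinuous, and strongly concave on the Hilbert space of adapted inputs, and it has a unique maximizer $u$.

Let $v$ be adapted.
Replace the single component $u_k$ by $u_k+t(v_k-u_k)$, use convexity of $\tilde c_k$, divide by $t\gamma^k$, and let $t\downarrow0$.
This yields
\begin{equation}
\E\bigl[2(g-Mu)_k^\top(v_k-u_k)-\tilde c_k(v_k)+\tilde c_k(u_k)\bigr]\le0. \label{eq:vi}
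\end{equation}
For $\gamma=0$, each stage problem is strongly concave because $M_0\succ0$.
Its solution is Lipschitz in $\pi_k^M$, so $u$ is adapted.
Its optimality condition $2(g-Mu)_k\in\partial\tilde c_k(u_k)$ again gives \eqref{eq:vi}.

Now define the \emph{undiscounted} quantity
\[
\Pi(v)=\E\Bigl[2\ip{g-Mu}{v}-\sum_k\tilde c_k(v_k)\Bigr].
\]
Summing \eqref{eq:vi} over $k$ gives $\Pi(u)\ge\Pi(v)$, and in particular $\Pi(u)\ge\Pi(0)=0$.
By \eqref{eq:S}, $\Soc(v)=\Pi(v)+\E F(Mu,v)$.
Applying \eqref{eq:Mineq} along each sample path,
\[
\Soc(u)\ge\rho_\gamma\Pi(u)+\rho_\gamma\E F(Mu,v)\ge\rho_\gamma\Soc(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $\rho>0$ is guaranteed by some mechanism for each of infinitely many $N$.
We show that $\rho\le\rho_\gamma$.

\emph{Step 1: Consequences of best responding.}
Fix such an $N$ and write $\hat H=H_{[N]}$.
Here $g$ is deterministic.
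For $h\in\R^{mN}$, consider the admissible costs
\[
c_k^h(u)=u^\top\Rl u+2(g_k-h_k)^\top u .
\]
For these, $\Soc(u)=\E F(h,u)$, where the expectation is over any randomization, and $\Soc^\star=h^\top\hat H^{-1}h$.
In particular $\rho\le1$.
Let $s=\sqrt{1-\rho}$ and let $\bar u(h)$ be the expected input of type $h$.
The guarantee and Jensen's inequality give
\begin{equation}
|\bar u(h)-\hat H^{-1}h|_{\hat H}\le s\,|h|_{\hat H^{-1}}. \label{eq:close}
\end{equation}
So $\bar u$ grows at most linearly.

Let $\gamma>0$.
If type $h$ plays the strategy of type $h'$, his payoff is $t(h')+2h^\top\Gamma\bar u(h')$, where the finite number $t(h')$ does not depend on $h$.
This payoff is largest at $h'=h$.
Summing these inequalities around cycles of types shows that $\Gamma\bar u$ is cyclically monotone.
Every cyclically monotone map is a selection of the subdifferential of a convex function~\cite[Thm.~24.8]{rockafellar}.
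Hence $\Gamma\bar u=\nabla\phi$ almost everywhere for a finite convex $\phi$, which grows at most quadratically.

For $\gamma=0$, the component $\bar u_k$ depends only on $h_0,\dots,h_k$.
Fix $h_0,\dots,h_{k-1}$ and the realized payment function of stage $k$.
The same argument shows that $u_k$ is cyclically monotone in $h_k$, and taking expectations preserves this.
So $\bar u_k$ is almost everywhere the gradient of a convex function of $h_k$.

\emph{Step 2: Gaussian linearization.}
Let $\mathcal Y^N$ be the space of $N\times N$ block matrices with $Y_{kl}=\gamma^{l-k}Y_{lk}^\top$ for $l\ge k$.
Let $h$ be centered Gaussian with nonsingular covariance $\Sigma_h$ and density $\mu$.
The best linear approximation of $\bar u(h)$ in mean square is $Yh$, where, as in Stein's identity~\cite{stein},
\[
Y=\E[\bar u(h)h^\top]\Sigma_h^{-1}=-\int\bar u\,(\nabla\mu)^\top dh .
\]
For $\gamma>0$, integration by parts gives $\Gamma Y=\int\phi\,\nabla^2\mu\,dh$, which is symmetric.
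For $\gamma=0$, integrating first over $h_l$ shows that $Y_{kl}=0$ for $l>k$, and integrating by parts in $h_k$ shows that $Y_{kk}$ is symmetric.
In both cases $Y\in\mathcal Y^N$.

The residual $\bar u(h)-Yh$ is uncorrelated with $h$.
So \eqref{eq:close} holds in mean square with $Yh$ in place of $\bar u(h)$.
Put $\Sigma_h=\hat H^{1/2}\Sigma\hat H^{1/2}$ and consider the affine space $\mathcal E=\{I-\hat H^{1/2}Y\hat H^{1/2}:Y\in\mathcal Y^N\}$.
We have shown that for every $\Sigma\succ0$, some $E\in\mathcal E$ satisfies
\begin{equation}
\Tr(E\Sigma E^\top)\le s^2\Tr\Sigma. \label{eq:trace}
\end{equation}

\emph{Step 3: One matrix for all types.}
We claim that $\|E\|\le s$ for some $E\in\mathcal E$.
Otherwise $\mathcal E$ is strictly separated from the operator-norm ball of radius $s$.
Then there are $s'>s$ and a matrix $X$ of trace norm one with $\Tr(X^\top E)\ge s'$ on $\mathcal E$.
Write $X=O\Sigma_0$ with $O$ orthogonal, $\Sigma_0\succeq0$, and $\Tr\Sigma_0=1$.
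Choose $E$ from \eqref{eq:trace} for $\Sigma=\Sigma_0+\delta I$.
By the Cauchy--Schwarz inequality,
\[
s'\le\Tr(E\Sigma_0E^\top)^{1/2}\le s\sqrt{1+\delta mN},
\]
which fails for small $\delta>0$.
This proves the claim.
Hence some $Y^N\in\mathcal Y^N$ satisfies \eqref{eq:Yineq} for all $h,v$ supported in $\{0,\dots,N-1\}$, and $\|Y^N\|\le2\|H^{-1}\|$.

\emph{Step 4: Time invariance.}
Extend $Y^N$ by zero to $\ell^2$ and let $\bar Y^N=\frac1N\sum_{t=0}^{N-1}z^{-t}Y^Nz^t$.
These operators are uniformly bounded, so a subsequence converges weakly to some $Y$.
Each satisfies the block relations defining $\mathcal Y^N$, and $\|z^{-1}\bar Y^Nz-\bar Y^N\|=O(1/N)$.
Therefore $Y\in\Yg$.

Fix finitely supported $h$ and $v$.
For all but $O(1)$ values of $t$, both $z^th$ and $z^tv$ are supported in $\{0,\dots,N-1\}$.
Since $F$ is shift invariant and concave in its second argument,
\[
F(h,\bar Y^Nh)\ge\rho F(h,v)-O(1/N).
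\]
The function $F(h,\cdot)$ is weakly upper semicontinuous, so \eqref{eq:Yineq} holds for $Y$ and these $h,v$.
By density it holds for all $h,v$.
Thus $\sigma_\gamma^2\le1-\rho$.
\end{proof}

Theorem~\ref{thm:social} identifies the gap to the social optimum anticipated in~\cite{mbd}: in terms of savings, the smallest achievable price of anarchy is $1/\rho_\gamma$.
The converse uses only costs with a private linear term, so unknown additional curvature, constraints, and outages cause no further loss.
Participation is voluntary, because \eqref{eq:incentive} pays zero for zero input.

\subsection{Computation and limiting regimes}

The optimal filter need not have finite memory, but little is lost by imposing it.

\begin{proposition}[Finite Memory]
\label{prop:fir}
If $M\in\Yg$ and $\rho\in(0,1]$ satisfy
\begin{equation}
\begin{bmatrix}M+M^*-H&M^*\\M&H/\rho\end{bmatrix}\succeq0\quad\text{on }|z|=1, \label{eq:fdi}
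\end{equation}
then \eqref{eq:incentive} guarantees $\rho$.
For large $q$, there is such an $M$ with $M_j=0$ for $|j|\ge q$ and $\rho\ge\rho_\gamma-O(1/q)$.
\end{proposition}
\begin{proof}
By a Schur complement, \eqref{eq:fdi} is equivalent to \eqref{eq:Mineq}.
Together with $M\in\Yg$, this is all that the proof of Theorem~\ref{thm:social}(a) needs.

Now take the optimal $M$ and convolve \eqref{eq:fdi} with the nonnegative Fej\'er kernel of order $q$.
This replaces $M$ and $H$ by their Fej\'er means $M^q\in\Yg$ and $H^q$.
The coefficients of $H$ decay geometrically, so $(1-\delta)H\preceq H^q\preceq(1+\delta)H$ with $\delta=O(1/q)$.
Hence $M^q/(1-\delta)$ satisfies \eqref{eq:fdi} with $\rho=\rho_\gamma(1-\delta)/(1+\delta)$.
\end{proof}

Condition \eqref{eq:fdi} is affine in $(M,1/\rho)$.
For finite $q$, the Kalman--Yakubovich--Popov lemma~\cite{rantzer} turns it into a semidefinite program.

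\subsubsection{Myopic Follower ($\gamma=0$)}

Here an exact finite-dimensional solution exists.
The following definitions and Lemma~\ref{lem:causal} apply to any $D\succeq0$ and will be reused in Section~\ref{sec:leader}.
Let $P$ be the stabilizing solution of the Riccati equation
\begin{gather*}
P=Q+A^\top PA-K^\top\Omega K,\\
\Omega=D+B^\top PB,\qquad K=\Omega^{-1}B^\top PA .
\end{gather*}
Let $A_K=A-BK$ and $\Xi=\bar P-P$, and let $Z$ solve $Z=A_KZA_K^\top+B\Omega^{-1}B^\top$.
Note that $\Xi=A^\top\Xi A+K^\top\Omega K\succeq0$.
Finally, let $U_0=[\,I_m\ \ 0\,]$ and
\[
U_1=[\,\Omega^{1/2}\ \ B^\top\Xi^{1/2}\,],\quad
U_2=[\,K^\top\Omega^{1/2}\ \ A^\top\Xi^{1/2}\,].
\]
For $h\in\ell^2_+$ and $a\in\R^m$, define
\[
d(h,a)=\min\{\|u-H^{-1}h\|_H^2:\ u\in\ell^2_+,\ u_0=a\}.
\]

We use Nehari's theorem in the following form~\cite{nehari,glover}.
Let $\Phi$ be a real-rational matrix function without poles on the unit circle.
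Its distance to the causal filters is the norm of $\Phi$ as a map from $\ell^2_+$ to the components at times $k<0$, and a real-rational filter attains this distance.
For strictly causal filters, the same holds with $k\le0$.

\begin{lemma}[Causal Responses]
\label{lem:causal}
For $Y_0\in\R^{m\times m}$ and $\rho\in(0,1]$, the following are equivalent.

(i) Some causal filter $Y$ with leading coefficient $Y_0$ has $\varepsilon(Y)^2\le1-\rho$.

(ii) $d(h,Y_0h_0)\le(1-\rho)\|h\|_{H^{-1}}^2$ for all $h\in\ell^2_+$.

(iii) With $U=\Omega^{1/2}Y_0U_1-U_0$,
\begin{equation}
\begin{bmatrix}I-\rho(I+U_2^\top ZU_2)&U^\top\\U&I\end{bmatrix}\succeq0. \label{eq:lmi}
\end{equation}
The filter in (i) can be chosen rational.
\end{lemma}
\begin{proof}
The Riccati equation gives the spectral factorization $H=W^*W$ with $W=\Omega^{1/2}(I+KG)$.
The inverse $W^{-1}=(I-zK(I-zA_K)^{-1}B)\Omega^{-1/2}$ is causal.
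Let $H=VV^*$ be the opposite factorization, with $V$ and $V^{-1}$ causal and real-rational.
For $h\in\ell^2_+$ put $\eta=(W^*)^{-1}h$.
Then $\|h\|_{H^{-1}}=\|\eta\|$ and $\|u-H^{-1}h\|_H=\|Wu-\eta\|$.
The components of $Wu$ at times $k\ge1$ can be chosen freely, so
\begin{equation}
d(h,a)=\sum_{k<0}|\eta_k|^2+|\Omega^{1/2}a-\eta_0|^2. \label{eq:d}
\end{equation}

Taking $u=Yh$ shows that (i) implies (ii).
Conversely, let $\Phi=(W^*)^{-1}V-WY_0V$.
Write $h=V\xi$ with $\xi\in\ell^2_+$, so that $\|h\|_{H^{-1}}=\|\xi\|$.
By \eqref{eq:d}, (ii) says that $\sum_{k\le0}|(\Phi\xi)_k|^2\le(1-\rho)\|\xi\|^2$.
Nehari's theorem gives a strictly causal rational $X$ with $\|\Phi-X\|^2\le1-\rho$.
The filter $Y=Y_0+W^{-1}XV^{-1}$ has $\varepsilon(Y)=\|\Phi-X\|$, which proves (i).

To compare (ii) and (iii), let $\zeta_k=\sum_{j\ge0}(A_K^\top)^jK^\top h_{k+j}$.
The formula for $W^{-1}$ gives
\begin{align*}
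h_k&=\Omega^{1/2}\eta_k+B^\top\zeta_{k+1},\\
\zeta_k&=K^\top\Omega^{1/2}\eta_k+A^\top\zeta_{k+1},
\end{align*}
and $\sum_{k<0}|\eta_k|^2=\zeta_0^\top Z\zeta_0$.
As $h$ ranges over $\ell^2_+$, so does $(\eta_k)_{k\ge0}$.
The map $(\eta_k)_{k\ge1}\mapsto\zeta_1$ has Gramian $\Xi$, so it sends the ball of radius $r$ onto $\{\Xi^{1/2}\nu:|\nu|\le r\}$.
With $\zeta_1=\Xi^{1/2}\nu$ and $\theta=(\eta_0,\nu)$, we have $h_0=U_1\theta$ and $\zeta_0=U_2\theta$.
Thus (ii) is equivalent to
\[
|U_2\theta|_Z^2+|U\theta|^2\le(1-\rho)\bigl(|U_2\theta|_Z^2+|\theta|^2\bigr)
\]
for all $\theta$. By a Schur complement, this is \eqref{eq:lmi}.
\end{proof}

\begin{proposition}[Optimal Guarantee, $\gamma=0$]
\label{prop:myopic}
The value $\rho_0$ is the largest $\rho$ for which \eqref{eq:lmi} holds with a symmetric $Y_0$, and a rational $M$ attains it.
If $m=1$, then
\begin{equation}
\rho_0=\frac1{1+\lambda_{\max}\bigl(Z(\bar P-P)\bigr)}.
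\end{equation}
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:causal}.
For $m=1$, every causal filter lies in $\mathcal Y_0$.
Nehari's theorem applied to $(W^*)^{-1}V$ then gives
\[
\sigma_0^2=\sup_{h\in\ell^2_+\setminus\{0\}}\frac{\zeta_0^\top Z\zeta_0}{\zeta_0^\top Z\zeta_0+\sum_{k\ge0}|\eta_k|^2}.
\]
The map $(\eta_k)_{k\ge0}\mapsto\zeta_0$ has Gramian $\Xi$, so the supremum is $\lambda/(1+\lambda)$ with $\lambda=\lambda_{\max}(Z\Xi)$.
\end{proof}

For a single input, $\sigma_0$ is thus the cosine of the Helson--Szeg\H{o} angle between past and future~\cite{helson} for the weight $H^{-1}$.

\subsubsection{Patient Follower ($\gamma\to1$)}

Since $H^{-1}\in\mathcal Y_1$, we have $\rho_1=1$.
For $\gamma<1$, the self-adjoint filter $H^{-1}$ lies in $\Yg$ only if it is constant in $z$.
Apart from that case, any impatience causes a loss, although only a second-order one.

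\begin{proposition}[Optimal Guarantee, $\gamma\to1$]
\label{prop:patient}
Let $\tau=\max_\omega\|H^{-1/2}\frac{dH}{d\omega}H^{-1/2}\|$, where $z=e^{i\omega}$. Then
\[
1-\rho_\gamma=\tfrac14\tau^2(1-\gamma)^2+o\bigl((1-\gamma)^2\bigr).
\]
\end{proposition}
\begin{proof}
Let $\gamma=e^{-\delta}$, $C=H^{-1}$, and $\dot C=\sum_jjC_jz^j$, so that $\|H^{1/2}\dot CH^{1/2}\|=\tau$.
A filter $Y$ with self-adjoint part $X$ lies in $\Yg$ exactly when $(Y-X)_j=\tanh(j\delta/2)X_j$ for all $j$.
Choosing $X=C$ gives $Y=C+\frac\delta2\dot C+O(\delta^3)$, and so $\sigma_\gamma\le\delta\tau/2+O(\delta^3)$.

Conversely, let $Y$ be optimal.
The self-adjoint and skew-adjoint parts of $I-H^{1/2}YH^{1/2}$ both have norm at most $\sigma_\gamma=O(\delta)$.
Hence $X\to C$, and $(Y-X)/\delta$ is bounded and converges coefficientwise to $\dot C/2$.
Weak lower semicontinuity of the norm gives $\liminf\sigma_\gamma/\delta\ge\tau/2$.
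\end{proof}

\subsection{The scalar case}

For $n=m=1$ and $\Rl=0$, the leader needs neither a filter nor the follower's discount factor.

\begin{proposition}[Scalar Social Optimum]
\label{prop:scalar-social}
Let $n=m=1$ and $\Rl=0$. For every $\gamma\in[0,1]$,
\begin{equation}
\rho_\gamma=1-\Bigl(\frac{A(1-\gamma)}{1-\gamma A^2}\Bigr)^2,
\end{equation}
and this guarantee is attained by
\begin{equation}
p_k=2f_ku_k-\frac{Q}{1-A^2}\bigl(2ABx_ku_k+B^2u_k^2\bigr). \label{eq:scalar-incentive}
\end{equation}
\end{proposition}
\begin{proof}
Here $H=B^2Q/|1-Az|^2$.
The payment \eqref{eq:scalar-incentive} is \eqref{eq:incentive} with $M_j=H_j$ and $M_{-j}=\gamma^jH_j$ for $j\ge0$.
Summing the series gives
\[
Y=\frac1M=\frac{(1-A^2)(1-Az)(1-\gamma A/z)}{B^2Q(1-\gamma A^2)}\in\Yg
\]
and
\[
1-HY=-\frac{A(1-\gamma)}{1-\gamma A^2}\cdot\frac{1-Az}{z-A}.
\]
The last factor has modulus one and winding number $-1$.
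Hence $\varepsilon(Y)=\sigma:=|A|(1-\gamma)/(1-\gamma A^2)$.

Optimality follows from the classical winding argument for circular error curves.
Suppose $\varepsilon(Y')<\sigma$ for some $Y'\in\Yg$, which forces $\gamma<1$.
Taking Fej\'er means in $|H^{-1}-Y'|\le\varepsilon(Y')H^{-1}$, we may assume that $Y'$ is a trigonometric polynomial.
Since $|1-HY'|<|1-HY|$ and $H>0$, the function $Y'-Y$ has winding number $-1$.
But $Y'-Y$ is a combination of $1$ and the functions $z^j+\gamma^jz^{-j}$, and is therefore a polynomial in $z+\gamma/z$.
This variable traverses an ellipse counterclockwise, so the winding number is nonnegative by the argument principle.
This is a contradiction.
\end{proof}

For a constant reference, $f_k=BQ\xref/(1-A)$, and \eqref{eq:scalar-incentive} is a fixed function of $(x_k,u_k)$ alone.
For the pole $A=0.4$ of the scalar example in~\cite{mbd}, it secures $84\%$ of the optimal saving against every myopic follower, and more than $99.7\%$ when $\gamma=0.9$.

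\section{The Leader Cost with Bilinear Incentives}
\label{sec:leader}

We now turn to the objective of~\cite{mbd}, in which payments count against the leader.
As there, the follower is myopic, has a quadratic cost, and is paid a price per unit:
\[
c_k(u)=u^\top R_ku,\qquad p_k=\pi_k^\top u_k,\qquad u_k=\tfrac12R_k^{-1}\pi_k .
\]
The symmetric matrices $R_k$ are private, and the leader knows only that $R_k\succeq\Rl\succ0$.
A \emph{pricing policy} chooses $\pi_k$ as any measurable, possibly random, function of the known data, the states $x_0,\dots,x_k$, the past inputs, and $R_0,\dots,R_{k-1}$.
This covers $\pi_k=\Theta^\top(x_k-\xref_k)$ as well as adaptive price updates.

In this section $D=2\Rl$, and $H$, $F$, $\varepsilon$, and the matrices in \eqref{eq:lmi} are formed accordingly.
Let $\Delta_k=2R_k-D\succeq0$, and let $\Delta$ be the block-diagonal operator with these blocks.
Inducing the input $u_k$ costs the leader $2u_k^\top R_ku_k$, so by Lemma~\ref{lem:benefit},
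\begin{equation}
\Lead(u)=\E\bigl[F(g,u)-\|u\|_\Delta^2\bigr]. \label{eq:L}
\end{equation}
A leader who knows all $R_k$ in advance can induce any adapted input.
Let $\Lead^\star$ be her optimal saving with per-unit prices.
A policy \emph{guarantees} $\rho$ if $\Lead\ge\rho\,\Lead^\star$ for all sequences $R_k\succeq\Rl$.

\subsection{The multi-dimensional case}

Define $\rho_{\mathrm L}$ by a semidefinite program in two scalar variables:
\begin{equation}
\begin{aligned}
\rho_{\mathrm L}=\max_{\rho,\beta}\ \rho\quad\text{s.t.}\quad
&(1-\beta)^2\le1-\rho,\\
&\text{\eqref{eq:lmi} with }Y_0=\beta D^{-1}.
\end{aligned} \label{eq:sdp}
\end{equation}
For small $\beta>0$, the constant filter $\beta D^{-1}$ has $\varepsilon<1$. Hence $\rho_{\mathrm L}>0$ by Lemma~\ref{lem:causal}.

\begin{theorem}[Optimality among All Pricing Policies]
\label{thm:leader}
Let $\beta$ attain \eqref{eq:sdp}, let $Y$ be a corresponding rational filter from Lemma~\ref{lem:causal}, and let $M=Y^{-1}$.

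(a) The fixed bilinear incentive $p_k=\beta\,u_k^\top\pi_k^M$ guarantees $\rho_{\mathrm L}$ for every horizon and all data satisfying Assumption~\ref{ass:system}.

(b) If $\rho>\rho_{\mathrm L}$, there are a horizon and a finitely supported reference, with $x_0=0$ and $w=0$, for which no pricing policy guarantees $\rho$.
\end{theorem}

\begin{proof}[Proof of (a)]
We have $\beta>0$.
By Lemma~\ref{lem:invert}, $M$ is causal with $M_0=D/\beta$.
The best response $(D+\Delta_k)u_k=\beta\pi_k^M$ therefore reads $g=Mu+\Delta u/\beta$ on stages $0,\dots,N-1$.
For any adapted $v$, \eqref{eq:L} becomes
\[
\Lead(v)=\E F(Mu,v)+\E\bigl[\tfrac2\beta\ip{\Delta u}v-\|v\|_\Delta^2\bigr].
\]
The bracket is at most $\|u\|_\Delta^2/\beta^2$.
At $v=u$, it equals $1-(1-\beta)^2\ge\rho_{\mathrm L}$ times this bound.
Combining this with \eqref{eq:Mineq} gives $\Lead(u)\ge\rho_{\mathrm L}\Lead(v)$.
\end{proof}

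\begin{proof}[Proof of (b)]
Suppose that for every such horizon and reference, some policy guarantees $\rho>0$.
Then $\rho\le1$.
Let $s=\sqrt{1-\rho}$ and $\mathcal J=[1-s,1+s]$.

Fix a finitely supported $h\in\ell^2_+$.
Relabel time so that the contract covers stages $-T,\dots,T$, with $T$ beyond the support of $h$.
Put $\lambda_{k+1}=B(B^\top B)^{-1}h_k$ and $\xref_k=Q^{-1}(\lambda_k-A^\top\lambda_{k+1})$.
The sum defining $f_k$ telescopes, so $g=h$.
We compare three scenarios, all with $R_k=\Rl$ for $k<0$.
The inputs before stage $0$ and the price $\pi_0$ have the same law in all of them.

\emph{Step 1: No input is bought in advance.}
Let $\Delta_k=tI$ for $k\ge0$. By \eqref{eq:L},
\[
0\le\Lead\le\|h\|^2/t-\|H^{-1}\|^{-1}\E\sum_{k<0}|u_k|^2 .
\]
Letting $t\to\infty$ shows that $u_k=0$ almost surely for $k<0$.

\emph{Step 2: The mean price is a multiple of $h_0$.}
Fix $\Lambda\succ0$, and let $2R_0=t\Lambda^{-1}$ and $2R_k=t^2I$ for $k>0$, with $t$ large.
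Then $u_0=\Lambda\pi_0/t$.
Dropping the term $\ip u{G^*QGu}$ from \eqref{eq:L} gives
\[
\Lead\le\bigl(|h_0|_\Lambda^2-\E|\pi_0-h_0|_\Lambda^2\bigr)/t+\|h\|^2/t^2 .
\]
The single input $v_0=\Lambda h_0/t$ shows that $\Lead^\star\ge|h_0|_\Lambda^2/t-O(t^{-2})$.
Letting $t\to\infty$ and using Jensen's inequality, we get $|\E\pi_0-h_0|_\Lambda\le s|h_0|_\Lambda$.
By continuity, this extends to all $\Lambda\succeq0$.
Matrices $\Lambda$ of rank one then force $\E\pi_0=\beta h_0$ for some $\beta\in\mathcal J$.

\emph{Step 3: The cost stays at its lower bound.}
Let $R_k=\Rl$ throughout.
By Steps 1 and 2, $\bar u=\E u$ lies in $\ell^2_+$ and $\bar u_0=\beta D^{-1}h_0$.
Jensen's inequality gives $F(h,\bar u)\ge\rho\Lead^\star$, and $\Lead^\star\to\|h\|_{H^{-1}}^2$ as $T\to\infty$.
Pass to a subsequence along which $\beta$ converges.
By \eqref{eq:F}, for each finitely supported $h\in\ell^2_+$ there is then a $\beta\in\mathcal J$ with
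\[
\psi(\beta,h):=s^2\|h\|_{H^{-1}}^2-d(h,\beta D^{-1}h_0)\ge0 .
\]

\emph{Step 4: One $\beta$ serves every $h$.}
By \eqref{eq:d}, $\psi$ is a quadratic form in $h$ and a concave polynomial in $\beta$.
The sets $\mathcal I(h)=\{\beta\in\mathcal J:\psi(\beta,h)\ge0\}$ are thus nonempty compact intervals.

Suppose that $\mathcal I(h)$ lies strictly to the left of some $\beta^\circ$ and $\mathcal I(h')$ strictly to its right.
Then $\psi(\beta^\circ,\cdot)$ is negative at $h$ and at $h'$, and concavity gives
\[
\partial_\beta\psi(\beta^\circ,h)<0<\partial_\beta\psi(\beta^\circ,h').
\]
Replacing $h'$ by $-h'$ changes none of this.
We may therefore assume that the bilinear form associated with $\psi(\beta^\circ,\cdot)$ is nonpositive at $(h,h')$.
Then $\psi(\beta^\circ,\cdot)<0$ on the whole segment from $h$ to $h'$.
At some point $h''$ of this segment, $\partial_\beta\psi(\beta^\circ,h'')=0$.
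So $\beta^\circ$ maximizes $\psi(\cdot,h'')$, and $\mathcal I(h'')$ is empty, a contradiction.

The intervals therefore intersect pairwise, and so they have a common point $\beta$.
By density, Lemma~\ref{lem:causal}(ii) holds with $Y_0=\beta D^{-1}$.
Hence $(\rho,\beta)$ is feasible in \eqref{eq:sdp}, and $\rho\le\rho_{\mathrm L}$.
\end{proof}

Theorem~\ref{thm:leader} shows how far the independence of $R$ observed in~\cite{mbd} extends once transients, several inputs, and changing costs are admitted.
A single bilinear incentive serves all $R_k\succeq\Rl$ with relative loss at most $1-\rho_{\mathrm L}$, and no pricing policy has a smaller worst-case loss.

The closed loop also has finite gain, uniformly in the horizon and the costs.
Indeed, $\Lead\ge0$ and \eqref{eq:L} imply $\E\|u\|^2\le4\|H^{-1}\|^2\,\E\|g\|^2$.
If the inputs are divided among several myopic followers, then $R_k$ is block diagonal and their response to a posted price is the same whether or not they collude, so part (a) still applies.

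\subsection{The scalar case}

\begin{proposition}[Scalar Leader Optimum]
\label{prop:scalar-leader}
Let $n=m=1$ and $\kappa=D/\Omega\in(0,1)$.
Then $\rho_{\mathrm L}=1-s^2$ with
\begin{equation}
s=\frac{(1-\kappa)(1+\kappa A^2)}{(1+\kappa)(1-\kappa A^2)} .
\end{equation}
An optimal incentive is given by $\beta=1-s$ and
\begin{equation}
M(z)=\frac D\beta\cdot\frac{(1+Az)(1-\kappa Az)}{(1-Az)(1+\kappa Az)} .
\end{equation}
\end{proposition}
\begin{proof}
Here $A_K=\kappa A$, so $H=\Omega|1-\kappa Az|^2/|1-Az|^2$.
The filter $Y=1/M$ is causal with $Y_0=\beta/D$.
Using the identity $\beta(1-\kappa^2A^2)=\kappa(1+s)(1-A^2)$, we find
\begin{align*}
1-HY&=1-\frac\beta\kappa\cdot\frac{(z-\kappa A)(1+\kappa Az)}{(z-A)(1+Az)}\\
&=-s\,\frac{(1-Az)(z+A)}{(z-A)(1+Az)} .
\end{align*}
This function has modulus $s$, winding number $0$, and value $-s$ at $z=1$.
In particular, $\rho_{\mathrm L}\ge1-s^2$.

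Suppose the inequality is strict.
By Lemma~\ref{lem:causal}, there is then a causal rational $Y'$ with $\varepsilon(Y')<s$ and $Y_0'=\beta'/D$, where $\beta'>1-s$.
Since $|1-HY'|<|1-HY|$, the function $Y'-Y$ has winding number $0$ and is negative at $z=1$.
It is analytic on the closed unit disk, so it has no zeros there and is negative on $[0,1]$.
Evaluating at $z=0$ gives $\beta'<\beta=1-s$, a contradiction.
\end{proof}

For example, take $A=0.4$ and $B=Q=1$ as in~\cite{mbd}, and suppose the leader knows only that $R_k\ge1$.
Then $P\approx1.115$, $\kappa\approx0.642$, $\beta\approx0.732$, and $\rho_{\mathrm L}\approx0.928$.
The fixed incentive secures more than $92.8\%$ of the saving of a leader who knows every $R_k$ in advance.
No adaptive pricing policy can guarantee $93\%$ for all horizons and references.

\section{Conclusion}

For stable linear systems with private, time-varying follower costs, we have found the exact worst-case performance of incentive-based control in two settings.
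For the social cost, a fixed quadratic incentive matches every mechanism, whatever the follower's known discount factor.
For the leader's cost and a myopic follower with quadratic costs, a fixed bilinear incentive matches every per-unit pricing policy.
In both settings the design is a convex problem that is solved once, before the contract begins.

Three questions remain open.

\paragraph{The leader's cost beyond posted prices}
Theorem~\ref{thm:social} treats payments as transfers, while Theorem~\ref{thm:leader} requires a myopic follower and per-unit prices.
We have not determined the best guarantee for the leader's own cost under nonlinear payments or against a strategic follower.

\paragraph{Other information structures}
The converses rely on costs that can change abruptly, and they do not exclude a benefit from learning costs that vary slowly.
Likewise, outside Proposition~\ref{prop:scalar-social}, our incentive is designed for a known $\gamma$, and the cost of not knowing it is undetermined.

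\paragraph{Unstable systems}
If $A$ is not Schur stable, the cost of zero input is no longer a useful baseline, and a follower outage can destabilize the system.
A corresponding theory would need an upper bound on the follower's costs or a fallback actuator owned by the leader.

\end{document}
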